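# Influence Maximization Against a Preemptive Rival: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study influence maximization in the self-activation independent cascade (SAIC) model when a rival campaign responds to the seeding strategy. A leader places $k$ seeds, a rival places $r$ seeds, and each adoption is credited to the source that reaches it first. We consider two problems: (a) in concealed preemptive influence maximization (CPIM), the leader randomizes and the rival knows only the distribution; and (b) in first-mover preemptive influence maximization (FPIM), the rival sees the seeds. For CPIM we give a polynomial-time $(1/3-\varepsilon)$-approximation for all networks and budgets, and we prove that $1/3+\varepsilon$ is impossible unless NP = RP. For FPIM we give a $(1-r/k)^2/5$-approximation whenever $r<k$. For every fixed budget ratio $r/k\ge1$, including equal budgets, FPIM is hard to approximate within a polynomial factor. Thus, for a fixed budget ratio, the first-mover problem has a constant-factor approximation exactly when the first mover has the larger budget.

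## 1 Introduction

Influence maximization asks for a few seed nodes that start a large cascade in a social network [1]. Sun, Chen, Yu and Chen [2] observed that a campaign's seeds race against other sources of adoption. In their SAIC model, users may adopt spontaneously and influence travels with random delays. Their boosted preemptive influence maximization (BPIM) problem counts the nodes that the seeds reach first, and they approximate it within $1-1/e-\varepsilon$.

That guarantee requires the distribution of the other sources to be known and fixed. So does the classical guarantee for competing campaigns, which is for the firm that moves last [3, 4]. A firm that faces a responsive competitor has no such information. Bharathi, Kempe and Salek [3] raised this first-mover problem in 2007, and [2] lists competition as a direction for preemptive influence. The leader's objective is now a minimum of exponentially many submodular functions. This minimum cannot even be evaluated within any factor, since deciding whether the rival can shut the leader out is a set cover problem.

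We determine the approximability of the problem in its two standard forms. When the leader can keep its seeds secret, the optimal polynomial-time ratio over all budgets is exactly $1/3$. When the seeds are public, a constant ratio is possible if the leader's budget exceeds the rival's by any constant factor, and it is impossible otherwise.

Our starting point is the preemptive reverse-reachable (P-RR) set of [2]. If we retain the order in which its nodes arrive, it becomes a ranked list that spontaneous adoption may cut short. On these lists we replace the rival by a stronger, fractional one, against whom the game is concave-convex. The fractional rival's value is then compared with that of a real rival who copies the leader's strategy. The matching lower bound comes from networks in which the leader must guess which of several covering instances the rival can solve.

Our contributions are: (a) a $(1/3-\varepsilon)$-approximation for CPIM, with matching hardness (Theorems 1 and 3); (b) a constant-factor approximation for FPIM when $r/k$ is bounded below 1 (Theorem 2); and (c) polynomial inapproximability of FPIM for every fixed $r/k\ge1$ (Theorem 4). All proofs are in Appendix A.

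### 1.1 Related Work

Bharathi et al. [3] and Carnes et al. [4] approximate the last mover's problem. Goyal and Kearns [5] study the equilibria of competitive seeding, and we use their rule for contested seeds. Kostka et al. [6] prove hardness results for the first mover in a deterministic rumor model. The related centroid problem in competitive location is $\Sigma_2^p$-complete [7]. Randomized seeding against an adversary has been approached with double-oracle methods [8]. Guarantees for robust submodular maximization require an explicit list of scenarios or a best-response oracle for the adversary [9, 10], and neither is available here. We know of no earlier constant-factor approximation for CPIM or FPIM on general networks with both budgets in the input.

The closest techniques come from committee selection. For complete rankings, the stable lotteries of Cheng et al. [11] concede at most an $r/k$ share to any $r$ challengers, and a version based on independent sampling is computable in polynomial time [12]. This bound gives nothing when $r\ge k$. Charikar et al. [13] obtain undominated committees by applying the minimax theorem to a convex function of rank, and Section 3.2 adapts that idea. For complete rankings, the existence of a good committee when $r<k$ can also be read off from the fixed-point argument of Song, Nguyen and Lin [14]. These results bound a share of the whole electorate. Our lists can be truncated, so the optimum may be a very small share of the network and we must compare against it directly.

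The last step of Theorem 3 uses the pruning argument from the theory of selective and membership-comparable sets [15, 16].

## 2 Model and Problem Definition

### 2.1 Self-Activation Model with Two Campaigns

An SAIC instance [2] is a directed graph $G=(V,E)$ with $n=|V|$. Node $u$ self-activates with probability $q(u)$ and has a random delay $\delta(u)$. Edge $(u,v)$ is live with probability $p(u,v)$ and has a random delay $d(u,v)$. These variables are independent, and a *possible world* $W$ fixes all of them.

Let $\mathrm{dist}_W(u,v)$ be $\delta(u)$ plus the delay of a shortest live path from $u$ to $v$. We assume that worlds can be sampled in polynomial time. We also assume that, almost surely, no two nodes have the same finite value of $\mathrm{dist}_W(\cdot,v)$.

The leader chooses a multiset $S$ of $k$ seeds and the rival chooses a multiset $T$ of $r$ seeds, where $1\le k,r\le n$. We identify multisets with their multiplicity vectors. Propagation follows three rules.

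1. The *sources* are the seeded nodes and the self-activated nodes.
2. A seeded node $u$ works for the leader with probability $S_u/(S_u+T_u)$, and otherwise for the rival [5]. Unseeded sources work for neither firm.
3. Node $v$ is credited to the source $u$ with the smallest finite $\mathrm{dist}_W(u,v)$, if there is one.

Let $\rho(S,T)$ be the expected number of nodes credited to sources working for the leader. Then $\rho(S,\emptyset)$ is the boosted preemptive influence spread of [2].

### 2.2 Preemptive Influence Maximization Against a Rival

**Definition 1 (CPIM).** Given an instance and budgets $k,r$, find a distribution $\mu$ over seed multisets that attains
$$\mathrm{OPT}_C=\max_\mu\min_T\ \mathbb E_{S\sim\mu}\,\rho(S,T).$$
A randomized algorithm is an $\alpha$-approximation if the distribution of its output has value at least $\alpha\,\mathrm{OPT}_C$.

**Definition 2 (FPIM).** Given the same input, find a seed multiset that attains
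$$\mathrm{OPT}_F=\max_S\min_T\ \rho(S,T).$$

Write $\mathrm{OPT}_B=\max_S\rho(S,\emptyset)$ for the BPIM optimum. Clearly $\mathrm{OPT}_F\le\mathrm{OPT}_C\le\mathrm{OPT}_B$. Several rivals with total budget $r$ can be treated as one.

### 2.3 Properties of the Spread Function

Draw a world $W$ and a uniform root $v$. Sort the nodes with finite $\mathrm{dist}_W(\cdot,v)$ in increasing order of this value, and stop after the first self-activated node, if any. We call the result $\pi=(c_1,\dots,c_\ell)$ a *P-RR list*. It is never empty.

Give each seed on $c_i$ an independent *ticket*, uniform in $(i-1,i)$. Seeds off the list get ticket $\infty$. Let $\tau_S$ be the smallest ticket of $S$, and put $u(S,T)=\Pr[\tau_S<\tau_T]$.

**Lemma 1.**

1. $\rho(S,T)=n\,u(S,T)$.
2. $\mathrm{OPT}_C\ge1/(r+1)$ and $\mathrm{OPT}_B\ge1$.
3. With probability at least $1-\zeta$, a sample of $O(\eta^{-2}((k+r)\log n+\log(1/\zeta)))$ lists estimates $u(S,T)$ within $\eta$ for all $|S|\le k$ and $|T|\le r$.

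Both algorithms therefore work with the empirical distribution of a sample. Lemmas 2–5 hold for every distribution over lists, with $u$ and the optima defined from that distribution.

Let $K_j=\{x\in\mathbb R_{\ge0}^V:\sum_c x_c=j\}$. For a vector $x$ and a list $\pi$, define
$$X(t)=\sum_{i=1}^{\ell}x_{c_i}\min\{1,(t-i+1)_+\},\qquad 0\le t\le\ell,$$
where $a_+=\max\{a,0\}$. Define $Y$ and $Z$ from $y$ and $z$ in the same way. For a multiset, this is the expected number of tickets that are at most $t$.

If $S$ consists of $k$ independent draws from $x/k$, then
$$\Pr[\tau_S\le t\mid\pi]=1-(1-X(t)/k)^k\ge1-e^{-X(t)}.\tag{1}$$

## 3 Approximation Algorithms

### 3.1 Algorithm for CPIM

By the union bound, a rival with vector $y$ has no ticket up to time $t$ with probability at least $(1-Y(t))_+$. We let a fractional rival attain this bound on every list simultaneously. Together with (1), this suggests the payoff
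$$H(x,y)=\mathbb E_\pi\int_0^\ell(1-Y(t))_+\ d\big(1-e^{-X(t)}\big),\qquad x\in K_k,\ y\in K_r.$$

> **Algorithm 1 (CPIM).**
> 1. Sample P-RR lists as in Lemma 1.
> 2. Find $x\in K_k$ that maximizes $\min_{y\in K_r}H(x,y)$ up to additive error $\eta$.
> 3. Return $k$ independent draws from $x/k$.

**Lemma 2.** $H$ is concave in $x$ and convex in $y$. If $S$ consists of $k$ independent draws from $x/k$, then $\mathbb E_S\,u(S,T)\ge H(x,T)$ for every $T$.

The main step is to show that the fractional rival is not much stronger than a real one. Set
$$\alpha(k,r)=\begin{cases}0.45&\text{if }k=r,\\ \max\{1/3,\ (1-1/e)(1-3r/k)\}&\text{otherwise.}\end{cases}$$

**Lemma 3.** For every $y\in K_r$ there is an $x\in K_k$ with $H(x,y)\ge\alpha(k,r)\,\mathrm{OPT}_C/n$.

To obtain the ratio $1/3$ against a large rival, the response $x$ spends a third of the budget on the optimal strategy and two thirds on imitating $y$. Imitation pays on the lists that $y$ blocks, and the optimal strategy pays on the others.

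**Theorem 1.** For every $\varepsilon>0$, Algorithm 1 is an $(\alpha(k,r)-\varepsilon)$-approximation for CPIM, and it runs in time polynomial in the input size and $1/\varepsilon$. In particular, it is a $(1/3-\varepsilon)$-approximation for all budgets.

As $r/k\to0$, the ratio tends to $1-1/e$, the optimal ratio without a rival [17].

### 3.2 Algorithm for FPIM

A rival who sees $S$ can target it, so we need a bound on the damage caused by a single rival seed that is valid for every $S$. Suppose $\gamma=1-r/k>0$, and define
$$b=\frac{3\gamma}2,\qquad \varphi(s)=(1-s/b)_+,\qquad\psi(L)=\int_0^L\varphi(s)\,ds.$$
Given $x\in K_k$, a ticket $t$ has weight $w(t)=\varphi(X(t))$, and $w(\infty)=0$. Put
$$\mathrm{load}_c(x)=\mathbb E\,w(\tau_{\{c\}}),\qquad\Lambda(x)=\mathbb E_\pi\,\psi(X(\ell)),\qquad g(S)=\mathbb E\,w(\tau_S).$$

> **Algorithm 2 (FPIM, $r<k$).**
> 1. Sample P-RR lists as in Lemma 1.
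> 2. Find $x\in K_k$ with $k\max_c\mathrm{load}_c(x)\le\Lambda(x)+\eta$.
> 3. By the method of conditional expectations, find $S$ such that $g(S)$ is at least the mean of $g$ over $k$ independent draws from $x/k$. Return $S$.

**Lemma 4.** The function $x\mapsto k\max_c\mathrm{load}_c(x)-\Lambda(x)$ is convex, and its minimum over $K_k$ is at most zero.

**Lemma 5.** The output $S$ satisfies $u(S,T)\ge\frac3{14}\gamma^2\,\mathrm{OPT}_B/n-2\eta$ for every $T$.

**Theorem 2.** If $r<k$, Algorithm 2 runs in time polynomial in the input size and $\log(1/\zeta)$. With probability at least $1-\zeta$, it returns $S$ with
$$\min_T\rho(S,T)\ \ge\ \frac{(1-r/k)^2}{5}\,\mathrm{OPT}_B\ \ge\ \frac{(1-r/k)^2}{5}\,\mathrm{OPT}_F.$$

The leader thus keeps a constant fraction of the best spread it could have had with no rival at all.

## 4 Hardness of Approximation

Both reductions are described by *tiered instances*. Such an instance has a set $C$ of candidates, on which seeds are placed, and a set of weighted customers. Each customer lists some candidates in a sequence of tiers, and orders each tier uniformly at random. The first seeded candidate on the list wins the customer, with contested candidates resolved by rule 2. A firm's *winnings* are the expected weight of the customers it wins.

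**Lemma 6.** Suppose the weights are polynomially bounded and have a polynomially bounded common denominator. For every $\varepsilon>0$, one can construct in polynomial time an SAIC instance with $q\equiv0$ and an integer $M$ with the following properties. The node set contains $C$. Each firm's spread, divided by $M$, is within $\varepsilon$ of its winnings when seeds outside $C$ are discarded. Also $n/M$ is within $\varepsilon$ of the total weight.

### 4.1 Hardness of CPIM

**Theorem 3.** For every $\varepsilon_0>0$ there is an $R_0$ such that the following holds for every integer $R\ge R_0$. Unless NP = RP, no randomized polynomial-time algorithm is a $(1/3+\varepsilon_0)$-approximation for CPIM, even on instances with $r=Rk$.

We use Petrank's theorem [18]. It gives a constant $\eta_0>0$ and a polynomial-time reduction from SAT to families of triples on a ground set of some size $3r'$. A satisfiable formula yields $r'$ disjoint triples. An unsatisfiable formula yields at most $(1-\eta_0)r'$ disjoint triples.

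Assume $\varepsilon_0\le2/3$, and set
$$\varepsilon=\varepsilon_0/10,\qquad N=\lceil1/\varepsilon\rceil,\qquad R_0=\max\{N/\varepsilon,\ 12/(\eta_0\varepsilon^2)\}.$$
Given $N$ formulas, apply the reduction to each. By taking disjoint copies, we obtain families $\mathcal C_1,\dots,\mathcal C_N$ on a common ground set $\Omega$ of size $3r$, where $R$ divides $r$. Let $k=r/R$.

The candidates are of two kinds:

- the pairs $(s,e)$ with $e\in\mathcal C_s$, which form *class* $s$;
- disjoint groups $Z_{s,i}$ of $\lceil r/\varepsilon\rceil$ further candidates, for $s\in[N]$ and $i\in[k]$.

Let $Z_s=\bigcup_iZ_{s,i}$. For $\omega\in\Omega^N$, let $C(\omega)=\{(s,e):e\in\mathcal C_s,\ \omega_s\in e\}$. The customers are as follows, with weight split equally within each type.

| Type | One customer for each | Weight | First tier | Second tier |
|---|---|---|---|---|
| Main | $\omega\in\Omega^N$ | $r$ in total | $C(\omega)$ | $\bigcup_sZ_s$ |
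| Marked $(s,i)$ | $\omega\in\Omega^N$ | $1$ in total | $C(\omega)$ without class $s$ | $Z_{s,i}$ |
| Private | $z\in\bigcup_sZ_s$ | $1/2$ each | $\{z\}$ | none |

**Lemma 7.** Suppose formula $s$ is the only satisfiable one.

1. There is a $T$ against which every $S$ wins at most $(1/2+\varepsilon)k+|S\cap Z_s|$, counting multiplicity.
2. Seeding one uniform candidate in each of $Z_{s,1},\dots,Z_{s,k}$ wins at least $(3/2-3\varepsilon)k$ against every $T$.

A seed is therefore worth about $3/2$ to a leader who knows $s$, and about $1/2$ to one who does not.

### 4.2 Hardness of FPIM

**Theorem 4.** For every rational $R\ge1$ there is a $c>0$ such that, unless NP = RP, no randomized polynomial-time algorithm is an $n^{-c}$-approximation for FPIM with $r=\lfloor Rk\rfloor$. The same holds if the rival maximizes its own spread instead of minimizing the leader's.

We reduce from maximum independent set in a graph $\Gamma$ with $n_0$ vertices. Put $h=\lfloor2r/k\rfloor\ge2$ and $Q=khn_0$. The candidates are:

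- the vertices of $\Gamma$;
- *blockers* $(e,i,d)$, for edges $e$, $i\in[h]$ and $d\in\mathbb Z_Q$;
- *fallbacks* $(*,d)$, for $d\in\mathbb Z_Q$.

We call $d$ the *phase* of a blocker or fallback.

For each vertex $a$ and each $i\in[h]$ there is a *cell* of $Q$ customers $(a,i,o)$, $o\in\mathbb Z_Q$, of weight $1/Q$ each. Customer $(a,i,o)$ first lists the blockers $(e,i,d)$ with $a\in e$, in tiers ordered by $(d-o)\bmod Q$. It then lists $a$. Finally it lists the fallbacks, also ordered by $(d-o)\bmod Q$.

The cyclic order lets the rival overtake any blocker or fallback with one seed. Overtaking a vertex costs $h$ seeds, but two adjacent vertices can share them.

**Lemma 8.**

1. If $S$ is an independent set of size $k$, it wins at least $k/(4h)$ against every $T$.
2. From any $S$ one can compute in polynomial time an independent set $I$ such that some $T$ wins all but at most $h|I|+3$ of the total weight.

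**Remark.** In [3], firms choose sets and a contested node goes to each firm with probability $1/2$. Under that rule Theorem 2 loses at most a factor of 2, since $1/2$ is at least half of any proportional share. Lemma 8 and Theorem 4 hold with the same proofs. Theorem 1 does use rule 2, because its proof lets the rival place several seeds on one node.

## 5 Conclusion and Future Work

Against a responsive rival, concealed seeding has optimal approximation ratio $1/3$, and public seeding changes from constant-factor approximable to polynomially inapproximable at equal budgets.

The bound $1/3$ is tight in the limit of large $r/k$. We have not determined the best CPIM ratio at a fixed budget ratio, such as $k=r$, or the best dependence on $1-r/k$ for FPIM. Our running times are polynomial, and it remains open whether they can be made nearly linear.

## Appendix A: Proofs of Theorems and Lemmas

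### Proof of Lemma 1

The root is credited to a seeded source exactly when its list contains a seeded node, and then to the first such node $c$. The smallest ticket on $c$ belongs to the leader with probability $S_c/(S_c+T_c)$. Averaging over the root proves part 1.

For part 2, place a seed on a uniform node. It is first on the list with probability $1/n$. In that case it wins with probability at least $1/(r+1)$, and with certainty if there is no rival.

Part 3 follows from Hoeffding's inequality and a union bound over at most $(n+1)^{k+r}$ pairs. ∎

### Proof of Lemma 2

Fix $\pi$ and $y$. For $s\in(0,1]$, let $t_s$ be the first time at which $Y$ reaches $s$, or $\ell$ if it never does. We have $(1-Y(t))_+=\int_0^1\mathbb I\{Y(t)<s\}\,ds$. Hence every continuous nondecreasing $\Phi$ with $\Phi(0)=0$ satisfies
$$\int_0^\ell(1-Y(t))_+\,d\Phi(t)=\int_0^1\Phi(t_s)\,ds.\tag{2}$$
Take $\Phi=1-e^{-X}$. The left side is convex in $y$, and the right side is concave in $x$.

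Now let $y=T$ and $\Phi(t)=\Pr[\tau_S\le t\mid\pi]$. Given $\pi$, the two firms' tickets are independent. By the union bound, (2) and (1),
$$\Pr[\tau_S<\tau_T\mid\pi]=\int_0^\ell\Pr[\tau_T>t\mid\pi]\,d\Phi(t)\ge\int_0^1\Phi(t_s)\,ds\ge\int_0^1\big(1-e^{-X(t_s)}\big)\,ds.$$
Average over $\pi$. ∎

### Proof of Lemma 3

Let $\mu^*$ be an optimal strategy, and let $z=\mathbb E_{S\sim\mu^*}S\in K_k$. For $S\sim\mu^*$, put $\Phi(t)=\Pr[\tau_S\le t\mid\pi]$ and $\kappa=\Phi(\ell)$. Then $\kappa\le\min\{1,Z(\ell)\}$. Write $\lambda=k/r$, and write $r/k=j+\theta$ with $j$ an integer and $0\le\theta<1$.

*Step 1: an upper bound on the optimum.* Let the rival take $j$ independent draws from $\mu^*$, together with a uniformly chosen $\theta k$ of the $k$ seeds of one more draw. This uses exactly $r$ seeds. The earliest seed of the last draw is retained with probability $\theta$, so
$$\Pr[\tau_T>t\mid\pi]\le(1-\Phi(t))^j(1-\theta\Phi(t)).$$
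Integrating against $d\Phi$ gives
$$\mathrm{OPT}_C/n\le\mathbb E_\pi B(\kappa),\qquad\text{where } B(\kappa)=\int_0^\kappa(1-s)^j(1-\theta s)\,ds.\tag{3}$$
We have $B(\kappa)\le\kappa$. Moreover,
$$B(\kappa)\le B(1)=\frac{j+2-\theta}{(j+1)(j+2)}\le\frac1{j+\theta+1/2}=\frac{2\lambda}{2+\lambda},\tag{4}$$
because $(j+2-\theta)(j+\theta+\frac12)\le(j+\frac54)^2\le(j+1)(j+2)$.

*Step 2: a response to $y$.* For $\beta\in[0,1)$, let
$$x=\beta z+(1-\beta)\lambda y\in K_k,\qquad a=(1-\beta)\lambda.$$
Fix $\pi$ and put $m=\min\{1,Y(\ell)\}$. For $s\le m$ we have $X(t_s)\ge as$. For $s>m$ we have $t_s=\ell$ and $X(t_s)\ge\beta\kappa+am$. By (2), the contribution of $\pi$ to $H(x,y)$ is at least
$$J(m)=\int_0^m(1-e^{-as})\,ds+(1-m)\big(1-e^{-\beta\kappa-am}\big).$$
As a function of $m$, this has derivative
$$J'(m)=e^{-am}\big[a(1-m)e^{-\beta\kappa}-(1-e^{-\beta\kappa})\big].$$
The bracket is decreasing in $m$, so the minimum of $J$ on $[0,1]$ is at an endpoint. The contribution of $\pi$ is therefore at least
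$$\min\{1-e^{-\beta\kappa},\ f(a)\},\qquad\text{where } f(a)=1-\frac{1-e^{-a}}a.\tag{5}$$
Note that $f(a)\ge a/(2+a)$, which is equivalent to the standard inequality $e^{-a}\ge(2-a)/(2+a)$.

*Step 3: the choice of $\beta$.* By (3), it suffices to choose $\beta$, independently of $\pi$, so that both terms of (5) are at least $\alpha B(\kappa)$.

- **$\lambda\le3$.** Take $\beta=1/3$. Either $j\ge1$ or $\theta\ge1/3$, so $B(\kappa)\le\kappa-\kappa^2/6$. Thus $1-e^{-\kappa/3}\ge\kappa/3-\kappa^2/18\ge B(\kappa)/3$. By (4),
$$f(2\lambda/3)\ge\frac{\lambda}{3+\lambda}\ge\frac13\cdot\frac{2\lambda}{2+\lambda}\ge\frac{B(\kappa)}3.$$
- **$\lambda>3$, ratio $1/3$.** Take $\beta=1/2$. Then $1-e^{-\kappa/2}\ge(1-e^{-1/2})\kappa\ge\kappa/3$, and $f(\lambda/2)\ge3/7$.
- **$\lambda>3$, ratio $(1-1/e)(1-3/\lambda)$.** Take $\beta=1-3/\lambda$. Then $1-e^{-\beta\kappa}\ge(1-1/e)\beta\kappa$, and $f(3)>1-1/e$.
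- **$\lambda=1$, ratio $0.45$.** Here $B(\kappa)=\kappa-\kappa^2/2\le1/2$. Take $\beta=0.45$. Then $1-e^{-\beta\kappa}\ge\beta B(\kappa)$, and $f(0.55)>0.23>0.45/2$. ∎

### Proof of Theorem 1

Take $\zeta=\varepsilon/2$ and $\eta=\varepsilon/(6n(r+1))$. Suppose the sample is accurate in the sense of Lemma 1. Lemma 3, applied to the sample, and the minimax theorem give
$$\max_x\min_yH(x,y)=\min_y\max_xH(x,y)\ge\alpha\,(\mathrm{OPT}_C/n-\eta).$$
Step 2 of the algorithm loses $\eta$, and returning from the sample to the true distribution loses another $\eta$. By Lemma 2, the output then has expected spread at least $\alpha\,\mathrm{OPT}_C-3n\eta$ against every $T$. We have $3n\eta\le\varepsilon\,\mathrm{OPT}_C/2$ by Lemma 1. An inaccurate sample costs at most $\zeta\,\mathrm{OPT}_C$ in expectation. This proves the ratio.

The function $H$ is 1-Lipschitz in each coordinate. Its subgradients are explicit piecewise integrals over the sampled lists, computable to any precision in polynomial time. The projected subgradient method for saddle points [19] therefore performs step 2 in $\mathrm{poly}(n,1/\eta)$ iterations. ∎

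### Proof of Lemma 4

The function $\varphi$ is convex, $\psi$ is concave, and $X(t)$ is linear in $x$. So each load is convex and $\Lambda$ is concave. Also,
$$\sum_cx_c\,\mathrm{load}_c(x)=\mathbb E_\pi\int_0^\ell\varphi(X(t))\,dX(t)=\Lambda(x).$$
On $K_k\times K_k$, let $F(x,y)=\sum_cy_c\,\mathrm{load}_c(x)-\Lambda(x)$. This function is convex in $x$ and linear in $y$, and $F(y,y)=0$. Hence $\min_x\max_yF=\max_y\min_xF\le0$, as claimed. ∎

### Proof of Lemma 5

Write $\Lambda=\Lambda(x)$ and $L=X(\ell)$. The weight $w$ is nonincreasing and takes values in $[0,1]$. For every outcome of the tickets,
$$\mathbb I\{\tau_S<\tau_T\}\ge w(\tau_S)-\sum_{\text{seeds of }T}w(\text{ticket of the seed}).$$
Indeed, if $\tau_T\le\tau_S$, then the right side is at most zero. Taking expectations gives, for all $S$ and $T$,
$$u(S,T)\ge g(S)-\frac rk(\Lambda+\eta).\tag{6}$$

By (1) and the monotonicity of $w$, the output satisfies
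$$g(S)\ge\mathbb E_\pi\int_0^L\varphi(s)e^{-s}\,ds\ge\mathbb E_\pi\int_0^L\varphi(s)(1-s)\,ds\ge(1-b/3)\Lambda.$$
The last step holds because the density proportional to $\varphi$ has mean $b/3$, and truncation to $[0,L]$ cannot increase that mean. Since $b=3\gamma/2$, (6) becomes
$$u(S,T)\ge\gamma\Lambda/2-\eta.\tag{7}$$

Now let $S^*$ attain $\mathrm{OPT}_B$. Direct calculation gives $\varphi(L)+(2/b)\psi(L)\ge1$ for all $L\ge0$. On a list that meets $S^*$, some seed of $S^*$ has a finite ticket, whose weight is at least $\varphi(L)$. Therefore
$$\mathrm{OPT}_B/n\le\sum_{c\in S^*}\mathrm{load}_c(x)+\frac2b\Lambda\le\Big(1+\frac2b\Big)\Lambda+\eta.\tag{8}$$
Combine (7) and (8), using
$$\frac{\gamma/2}{1+2/b}=\frac{3\gamma^2}{6\gamma+8}\ge\frac{3\gamma^2}{14}.$$
∎

### Proof of Theorem 2

Take $\eta=\gamma^2/(280n)$, and note that $\gamma\ge1/n$. On an accurate sample, Lemma 5 gives, for the true distribution,
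$$\rho(S,T)\ge\tfrac3{14}\gamma^2\,\mathrm{OPT}_B-4n\eta\ge\tfrac15\gamma^2\,\mathrm{OPT}_B,$$
where we used $\mathrm{OPT}_B\ge1$.

By Lemma 4, step 2 is a convex minimization with a polynomially bounded Lipschitz constant, so the subgradient method solves it in polynomial time. In step 3, fix some of the $k$ draws. The distribution function of $\tau_S$ on each list is then piecewise polynomial, and $w$ is piecewise linear. All required conditional expectations can thus be computed in polynomial time. ∎

### Proof of Lemma 6

Choose a polynomially bounded $M\ge(|C|+k+r)/\varepsilon$ that clears the denominators of the weights. Create one node for each candidate. Represent a customer of weight $\nu$ by $M\nu$ nodes with no outgoing edges. Each candidate in the customer's $i$-th tier has an edge to each of these nodes, with probability 1 and delay uniform on $[2i,2i+1]$. All node delays are uniform on $[0,1]$.

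Total delays from tier $i$ lie in $[2i,2i+2]$, and they are independent and identically distributed within the tier. Hence every unseeded customer node behaves as in the tiered instance. There are at most $|C|+k+r$ other nodes. ∎

### Proof of Lemma 7

Each triple contains a $1/r$ fraction of $\Omega$.

*Part 1.* Let $T$ consist of $r$ disjoint triples of class $s$. By the union bound, it suffices to bound the winnings of each leader seed on its own.

A seed on a triple is listed by main customers of total weight 1. On each of them, it shares the first tier with exactly one rival seed, and so wins with probability $1/2$. It is also listed by marked customers of total weight at most $Nk/r=N/R\le\varepsilon$.

A seed in a group wins its private customer, of weight $1/2$. The rival occupies the first tier of every main customer, and of every marked customer of type $(s',i)$ with $s'\ne s$. So this seed wins more only if it lies in $Z_s$, and then it wins at most 1 more.

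*Part 2.* Fix $T$. Suppose it has $j$ seeds in groups, of which $j_i$ are in $Z_{s,i}$, and $t$ seeds in classes other than $s$. It then has at most $r-t-j$ seeds in class $s$. Let $U$ be the probability, for uniform $\omega$, that none of those $t$ seeds lies in $C(\omega)$. The union bound gives $U\ge1-t/r$.

We also have $U\ge\eta_0/12$. To see this, consider at most $r$ triples from a class $s'\ne s$. A maximal disjoint subfamily has at most $(1-\eta_0)r$ members, and each remaining triple adds at most two elements to its union. So a fraction at least $\eta_0/3$ of $\Omega$ is uncovered. Apply this to the class $s'\ne s$ with the most seeds. Each remaining class has $t'\le r/2$ seeds, and leaves a fraction at least $1-t'/r\ge4^{-t'/r}$ uncovered. The coordinates of $\omega$ are independent, so $U\ge(\eta_0/3)\cdot(1/4)$.

With probability at least $1-\varepsilon$, the leader chooses no candidate seeded by $T$. In that event it has three sources of winnings.

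- It wins private customers of total weight $k/2$.
- Main customers of total weight at least $r\cdot\frac{t+j}r\cdot U=(t+j)U$ have no seed in their first tier. The leader wins each with probability at least $k/(k+j)$.
- Among marked customers, it wins at least $\sum_iU/(1+j_i)\ge Uk^2/(k+j)$, by convexity.

Its winnings are thus at least
$$\frac k2+\frac k{k+j}\,(t+j+k)\,U.$$

We claim that $(t+j+k)U\ge(1-\varepsilon)(j+k)$. Since $t+j\le r$,
$$(t+j+k)(1-t/r)=j+k+\frac{t(r-t-j-k)}r\ge j+k-\frac{tk}r.$$
This proves the claim if $t\le\varepsilon r$ or $j+k\ge k/\varepsilon$. Otherwise,
$$(t+j+k)U\ge\varepsilon Rk\,\eta_0/12\ge k/\varepsilon>j+k.$$
So the expected winnings are at least $(1-\varepsilon)(3/2-\varepsilon)k\ge(3/2-3\varepsilon)k$. ∎

### Proof of Theorem 3

Since $N$ is constant, the tiered instance has polynomial size. Convert it to a network by Lemma 6, and run the assumed algorithm.

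If formula $s$ is the only satisfiable one, Lemma 7 gives
$$(\tfrac12+2\varepsilon)k+\mathbb E|S\cap Z_s|\ge(\tfrac13+10\varepsilon)(\tfrac32-4\varepsilon)k\ge(\tfrac12+11\varepsilon)k,$$
where we used $\varepsilon\le1/15$. Thus $\mathbb E|S\cap Z_s|\ge9\varepsilon k$.

Run the algorithm repeatedly, and select an index $s'$ with the smallest empirical mean of $|S\cap Z_{s'}|$. That mean is at most $k/N\le\varepsilon k$. By Hoeffding's inequality, polynomially many runs give the following guarantee, with exponentially small error: *the selected formula is not the unique satisfiable one among the $N$*. Deleting it therefore preserves the existence of a satisfiable formula.

To decide SAT, maintain a collection of restrictions of the input formula. In each round, replace every member by its two restrictions on the next variable. Then, while there are at least $N$ members, apply the selection procedure to $N$ of them and delete the selected one.

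The collection never exceeds $2N$ members. If the input is satisfiable, then with high probability a satisfying assignment survives the last round. We accept only after checking such an assignment, so SAT is in RP. ∎

### Proof of Lemma 8

The definition of $h$ gives $hk/2\le r<(h+1)k/2$.

*Part 1.* Charge a rival seed to $a\in S$ if it is placed on $a$ or on a blocker whose edge contains $a$. Since $S$ is independent, no seed is charged twice. At most $r/h\le3k/4$ vertices receive $h$ or more charges. Each other vertex $a\in S$ has a cell with no seeded blocker, and at most $h-1$ rival seeds lie on $a$ itself. The leader wins each customer of that cell with probability at least $1/h$.

*Part 2.* Take a maximal matching in the subgraph of $\Gamma$ induced by the vertices seeded in $S$. The unmatched seeded vertices form an independent set $I$. Suppose $S$ has $j$ seeds on blockers and fallbacks. The rival responds as follows.

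- For each of those $j$ seeds, it seeds the same blocker or fallback with phase $d-1$ in place of $d$.
- For each matching edge $e$ and each $i\in[h]$, it seeds $(e,i,0)$.

This uses at most $j+h(k-j)/2\le hk/2\le r$ seeds. If $S$ has no fallback seed, the rival also seeds $(*,0)$, giving up one blocker seed if its budget requires it. A blocker is listed by only two cells, and we concede these.

We also concede the $h|I|$ cells of $I$, and all customers whose offset $o$ equals the phase of a leader seed. The latter have total weight at most $hn_0\cdot k/Q=1$.

Consider any remaining customer $(a,i,o)$, and the leader's earliest seed on its list.

- If this seed is a blocker or a fallback, its phase differs from $o$. The rival's shifted seed therefore lies in a strictly earlier tier.
- If this seed is $a$, then $a$ is matched, and a rival blocker precedes it.
- If the leader has no seed on the list, the rival wins the customer through a blocker or its seed on $(*,0)$.

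The rival thus wins every customer not conceded, and the conceded weight is at most $h|I|+3$. ∎

### Proof of Theorem 4

Try every $k\in[n_0]$, and consider the run in which $k$ is the independence number of $\Gamma$. Apply Lemma 6 with error $1/(8h)$. Since $h\le2R$, the network has $n\le n_0^{A}$ nodes for a constant $A=A(R)$ and all $n_0\ge2$.

By Lemma 8(1), some seed set guarantees the leader a spread of at least $Mk/(8h)$, whatever the rival does.

Let $S$ be the algorithm's output, and compute $I$ by Lemma 8(2). The rival has a response that takes all but $M(h|I|+4)$ nodes in expectation. The leader therefore receives at most this many nodes, whether the rival minimizes the leader's spread or maximizes its own. An $n^{-c}$-approximation with $c=1/(3A)$ yields
$$h|I|+4\ge n_0^{-1/3}\,k/(8h).$$
The larger of $I$ and a single vertex is then an $O(n_0^{1/3})$-approximation to the maximum independent set. For every fixed $\varepsilon>0$, approximating that problem within $n_0^{1-\varepsilon}$ is NP-hard [20]. Hence NP ⊆ BPP, which implies NP = RP. ∎
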